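# The Cost of a True Sign Restriction in Mixed-Membership Partial Correlation Networks

Claude

*Autonomous unpublished manuscript*

**Summary**

Every partial correlation in the two-path mixed-membership partial-correlation network (2PMM-PCN) of Wang & Xu (2026) is nonnegative, yet their estimator does not use this restriction. We ask what happens when the network is fitted by maximum likelihood, which does. In a dense network of $N$ units, the restriction, although true, can raise the panel length that Mixed-SCORE needs from about $N$ to about $N^2$. Between these lengths, the fitted network has asymptotically equal degrees, whatever the true degrees are. Its non-leading eigenvectors are asymptotically orthogonal to the signal up to a sharp threshold of order $N^{4/3}/\log N$, whose constant we determine. Far above the threshold they converge to principal components of the cross-sectionally demeaned panel, which confound degree with membership. The spectral results also hold for the Gaussian maximum likelihood estimator under total positivity.

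*Keywords:* Concentration matrix; total positivity; spectral methods; phase transition; degree correction. *JEL Classification:* C13; C33; C38; C55

## 1 Introduction

Partial-correlation community models place latent groups in the concentration matrix of a panel, which is taken to be an affine function of a normalized graph Laplacian (Brownlees et al. 2022). Wang & Xu (2026) let the groups overlap and give the links random weights. They invert the sample covariance of $N$ series observed for $T$ periods and pass the off-diagonal part to Mixed-SCORE (Jin et al. 2024). Under their conditions, the memberships are estimated consistently once $T$ exceeds $N$ by a logarithmic factor.

The matrix they analyze generally lies outside their model, because the model permits only nonnegative partial correlations. It is natural to fit the model itself, by maximizing the Gaussian likelihood over the weighted network and the two scalar parameters. This leads to a convex program with no tuning parameter, and its only substantive effect is to impose restrictions that are true. Does it improve the estimated memberships?

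We show that it can destroy them, and our answer has three parts. First, we solve the likelihood equations accurately enough to obtain a spectral expansion of the fitted network. Its leading eigenvector is asymptotically constant, so dividing by that eigenvector no longer corrects for degree. Second, the remaining eigenvectors undergo a phase transition at $T\asymp N^{4/3}/\log N$. We find the critical constant and the limiting correlations on both sides of it. Third, in a two-group design, the unrestricted procedure is consistent whenever $T/N\to\infty$. The likelihood version fails at $T=N^{2-\epsilon}$ for every small $\epsilon>0$, and succeeds when $T/N^2\to\infty$.

The mechanism is as follows. Discarding negative sample correlations leaves positive noise, which accumulates along each row. A partial-correlation matrix has all its eigenvalues below one, so the likelihood raises a threshold until only about $\sqrt{T\log N}$ entries per row survive. This attenuates the signal much more than the noise. The threshold also adjusts from row to row, and the adjustment absorbs the row means that carry the degrees.

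The closest earlier work concerns Gaussian models with nonnegative partial correlations, also called totally positive models. Slawski & Hein (2015) and Lauritzen et al. (2019) study the maximum likelihood estimator, which is used in graph learning (Egilmez et al. 2017) and portfolio choice (Agrawal et al. 2022). Echave-Sustaeta Rodríguez et al. (2026) sparsify its fitted graph. Soloff et al. (2020) prove that it is minimax optimal in symmetrized Stein loss. They also show that, for an identity covariance, the largest fitted covariance eigenvalue is at least $1+cN/\sqrt T$. In our range of panel lengths we replace that bound by an exact equivalent, valid also in the presence of a network. To our knowledge, the high-dimensional behavior of the estimator's eigenvectors has not been described before.

Our methods draw on two other literatures. Solving likelihood equations by Brouwer's theorem follows Ravikumar et al. (2011), and Fattahi & Sojoudi (2019) relate penalized likelihood to thresholding. Here there is no penalty, and the solution is nearly singular. Entrywise transformations of sample covariances are studied by Cheng & Singer (2013) and Deshpande & Montanari (2016). We reduce ours to a deformed Wigner matrix. The transition for such matrices is of the type found by Baik et al. (2005), and that final step follows Benaych-Georges & Nadakuditi (2011) and Noiry (2021).

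Section 2 gives the estimator and the general theory, Section 3 treats the two-group design, and Section 4 concludes. Appendix A contains the proofs.

## 2 Methodology

### 2.1 The Model and Its Likelihood

In the 2PMM-PCN, unit $i$ has a membership row vector $\pi_i$ on the simplex in $\mathbb R^K$, a propensity $\Theta_i>0$, and a sociability $u_i\in(0,1)$. Independently across pairs, units $i$ and $j$ are linked with probability $\Theta_i\pi_iB\pi_j'\Theta_j$. Here $B$ is positive definite, with nonnegative entries and unit diagonal. A link receives a Beta weight with mean $u_iu_j$.

The weighted adjacency matrix $W$ has zero diagonal. Off the diagonal its mean agrees with $\Omega_W=U\Theta\Pi B\Pi'\Theta U$, where $U$ and $\Theta$ are diagonal and $\Pi$ has rows $\pi_i$. Let $D_W$ and $\mathcal D_\Omega$ be the diagonal matrices of the weighted degrees $d_{W,i}$ and their expectations $d_{\Omega,i}$. Put

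$$
M_W=D_W^{-1/2}WD_W^{-1/2},\qquad \mathcal M_W=\mathcal D_\Omega^{-1/2}\Omega_W\mathcal D_\Omega^{-1/2},
$$

with zero rows in $M_W$ for isolated units. Given $W$, the observations satisfy $Y_t\sim\mathcal N(0,\Sigma)$, where

$$
\Sigma^{-1}=\Lambda=\frac{I+\phi(I-M_W)}{\sigma^2}=\frac{1+\phi}{\sigma^2}(I-\tau M_W),\qquad \tau=\frac{\phi}{1+\phi}. \tag{1}
$$

Let $\mathcal C_1$ be the set of positive definite matrices with nonpositive off-diagonal entries. Let $\mathcal C_0\subset\mathcal C_1$ consist of those with constant diagonal.

**Definition 1** (Sign-restricted maximum likelihood). *Let $S=T^{-1}\sum_tY_tY_t'$. For $\mathcal C=\mathcal C_0$ or $\mathcal C_1$, the estimator $\tilde\Lambda$ minimizes $\operatorname{tr}(SX)-\log\det X$ over $X\in\mathcal C$.*

The choice $\mathcal C_1$ gives the usual estimator under total positivity. The choice $\mathcal C_0$ fits (1), with $W$ treated as a parameter.

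To see this, note that every matrix of the form (1) lies in $\mathcal C_0$. Conversely, suppose $c(I-P)\in\mathcal C_0$, where $P$ has zero diagonal and is irreducible. Let $Pa=\mu a$ with $a>0$. Then $c(I-P)$ has the form (1) with

$$
\phi=\frac{\mu}{1-\mu},\qquad W\propto\operatorname{diag}(a)P\operatorname{diag}(a),\qquad d_{W,i}\propto a_i^2. \tag{2}
$$

The solution constructed below is irreducible, so (2) gives the maximum likelihood estimates $\tilde\phi$ and $\tilde W$. All results hold for both constraint sets unless stated otherwise.

### 2.2 Algorithm

We change only the first step of the PartialCorr-Mixed-SCORE algorithm of Wang & Xu (2026), and keep their conventions for degenerate cases. Their version, with $S^{-1}$ in place of $\tilde\Lambda$, is called the *unrestricted procedure*.

**Algorithm 1** Mixed-SCORE on the fitted network

1. Compute $\tilde M=-\operatorname{offdiag}(\tilde\Lambda)$. Denote its eigenvalues by $\tilde\lambda_1\ge\dots\ge\tilde\lambda_N$ and its orthonormal eigenvectors by $\tilde x_1,\dots,\tilde x_N$, with $\mathbf 1'\tilde x_1>0$.
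2. Select the $K-1$ non-leading eigenvalues of largest magnitude, and collect them in a diagonal matrix $\tilde D$.
3. Divide their eigenvectors entrywise by $\tilde x_1$. Project each resulting row onto the ball of radius $\sqrt K\log N$ to obtain $\tilde r_i$.
4. Apply a vertex search to obtain $\tilde v_1,\dots,\tilde v_K$, and let $\tilde w_i$ be the barycentric coordinates of $\tilde r_i$.
5. Return the probability vectors $\tilde\pi_{ik}\propto(\tilde w_{ik})_+(\tilde\lambda_1+\tilde v_k'\tilde D\tilde v_k)^{1/2}$.

### 2.3 Theory

Write $d=\min_id_{\Omega,i}$, so that $d\le N$.

**Assumption 1** (Network and panel). *The parameters $K$, $\phi\ge0$ and $\sigma^2$ are fixed. For a constant $C$, $\max_id_{\Omega,i}\le Cd$ and $\max_i(\Omega_W)_{ii}\le C$. Also, $d/\log N\to\infty$, and the $Y_t$ are independent given $W$.*

**Assumption 2** (Panel length). *For some fixed $\epsilon>0$, $N^{1+\epsilon}\le T\le N^{-\epsilon}d^2$.*

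The lower bound on $T$ makes $S^{-1}$ consistent in operator norm, so any failure is caused by the restriction. The upper bound keeps individual links below the sampling noise. Both estimators are equivariant under a common rescaling of the data, so we normalize $\sigma^2=1+\phi$.

An event is *overwhelming* if it has probability $1-O(N^{-k})$ for every $k$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le(\log N)^CY$ for a constant $C$ and all large $N$, uniformly in any indices.

#### 2.3.1 Population target

Define

$$
J=\Sigma-I,\qquad \mathcal J=\tau\mathcal M_W(I-\tau\mathcal M_W)^{-1},\qquad H=I-N^{-1}\mathbf 1\mathbf 1'.
$$

**Lemma 1.** *Under Assumptions 1 and 2, $\|J-\mathcal J\|=o_p(1)$. On an overwhelming event, $0\le J_{ij}\le C/d$ and $\sum_jJ_{ij}\le C$ for all $i,j$.*

The matrix $\mathcal J$ is positive semidefinite, has rank at most $K$, and shares the eigenvectors of $\mathcal M_W$. These are the vectors that Mixed-SCORE needs.

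The likelihood instead targets $H\mathcal JH$, the low-rank part of the covariance of the demeaned panel $HY_t$. Let $\theta_1\ge\dots\ge\theta_K\ge0$ be its leading eigenvalues, with orthonormal eigenvectors $y_1,\dots,y_K\perp\mathbf 1$.

#### 2.3.2 Spectral expansion of the fitted network

Let $g$ be standard normal and $\psi(s)=\mathbb E(g-s)_+$. Define $z$ by $N\psi(z)=\sqrt T$, and set

$$
f(x)=(x-z)_+,\qquad h=\frac z{\sqrt T},\qquad q=\mathbb P(g>z),\qquad \nu^2=\frac NT\operatorname{Var}f(g).
$$

Write $\ell=\log(N^2/T)$, $\omega=q+\nu$ and $\eta=N^{-\epsilon/2}$. The normal tail expansions $\psi(z)\sim q/z$ and $\operatorname{Var}f(g)\sim2q/z^2$ give

$$
z^2\sim\ell,\qquad q\sim\frac{\sqrt{T\ell}}N,\qquad \nu\sim\frac{\sqrt2}{(T\ell)^{1/4}}. \tag{3}
$$

Let $P^0$ have zero diagonal and off-diagonal entries $(S_{ij}-h)_+$.

**Lemma 2** (Thresholded covariance). *Under Assumptions 1 and 2, there are independent standard normal variables $g_{ij}=g_{ji}$, $i<j$, independent of $W$, with the following property. Let $\mathcal E$ have zero diagonal and off-diagonal entries $\{f(g_{ij})-\psi(z)\}/(\nu\sqrt T)$. On an overwhelming event:*

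1. *$\sqrt TS_{ij}-g_{ij}\prec\eta$ for $i\ne j$, and $S_{ii}-1\prec T^{-1/2}$;*
2. *$\sum_jP^0_{ij}-1\prec\omega$;*
3. *$\|P^0-N^{-1}\mathbf 1\mathbf 1'-qJ-\nu\mathcal E\|\prec\eta^{1/2}\omega$.*

The entries of $\mathcal E$ above the diagonal are independent and centered, with variance $1/N$. The next lemma shows that the likelihood applies nearly the same threshold, with a small adjustment for each unit.

**Lemma 3** (Solution of the likelihood equations). *Under Assumptions 1 and 2, on an overwhelming event,*

$$
\tilde\Lambda=\operatorname{diag}(c)^{1/2}(I-P)\operatorname{diag}(c)^{1/2},\qquad c_i-1\prec T^{-1/2},
$$

*where $P$ is irreducible with zero diagonal, and*

$$
P_{ij}=(S_{ij}-a_ia_j-R_{ij})_+\ \ (i\ne j),\qquad Pa=\mu a,\qquad \frac{\mu^2}{1-\mu}=\|a\|^2. \tag{4}
$$

*Here $\mu\in(0,1)$, $|\log(a_i/\sqrt h)|\le\omega\eta^{-1/4}$ and $|R_{ij}|\le\eta^{1/2}/N$.*

**Theorem 1.** *Under Assumptions 1 and 2, $\tilde\lambda_1=1+o_p(1)$ and $\max_i|\sqrt N\tilde x_1(i)-1|=o_p(1)$. Moreover,*

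$$
\left\|\tilde M-\tilde\lambda_1\tilde x_1\tilde x_1'-H(q\mathcal J+\nu\mathcal E)H\right\|=o_p(q+\nu), \tag{5}
$$

$$
\lambda_{\max}(\tilde\Lambda^{-1})=\{1+o_p(1)\}\,N\sqrt{\ell/T}. \tag{6}
$$

*For the constraint set $\mathcal C_0$, $\tilde\phi$ also satisfies (6), and the ratio of the largest to the smallest weighted degree of $\tilde W$ tends to one in probability.*

The fitted model thus reports a diverging dependence parameter and equal degrees, regardless of their true values. The group structure survives only in the term $qH\mathcal JH$, which competes with noise of order $\nu$.

#### 2.3.3 The eigenvector transition

By (3), the signal-to-noise ratio $q/\nu$ in (5) is asymptotic to

$$
\varrho_{N,T}=\frac{(T\ell)^{3/4}}{\sqrt2\,N}.
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\varrho_{N,T}\to\varrho\in[0,\infty]$ and $\theta_k\to\bar\theta_k$. Let $k_0$ be the number of indices with $\bar\theta_k>1/\varrho$, and suppose these $k_0$ limits are distinct. Let $w$ be any deterministic sequence of unit vectors.*

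1. *For $k\le k_0$, with the sign chosen so that $\tilde x_{k+1}'y_k\ge0$,*
$$
\tilde x_{k+1}'w=\sqrt{1-(\varrho\bar\theta_k)^{-2}}\;y_k'w+o_p(1).
$$
*With probability tending to one, $\tilde\lambda_{k+1}$ exceeds every later eigenvalue in magnitude.*
2. *If $\varrho<\infty$, then $\max_{k>k_0+1}|\tilde x_k'w|=o_p(1)$.*

For $\bar\theta_k>0$, the critical panel length is therefore

$$
T_k^*=\frac32\left(\frac{\sqrt2}{\bar\theta_k}\right)^{4/3}\frac{N^{4/3}}{\log N}.
$$

If $T/T_k^*\to s\in(0,\infty)$ under the conditions of the theorem, then

$$
(\tilde x_{k+1}'y_k)^2\ \xrightarrow{p}\ (1-s^{-3/2})_+ .
$$

Below $T_1^*$, every non-leading eigenvector is asymptotically orthogonal to the signal space. A different selection rule in Step 2 would not change this.

For much longer panels the restriction is harmless.

**Proposition 1.** *Under Assumption 1, if $T/N^2\to\infty$, then $\|\tilde\Lambda-\Lambda\|_F=O_p(N/\sqrt T)$.*

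### 2.4 Discussion of the thresholds and scope

Suppose $d\asymp N$, $\bar\theta_1>0$, and the positive $\bar\theta_k$ are distinct. The results give three regimes.

| Panel length | Leading eigenvector | Non-leading eigenvectors |
|---|---|---|
| $N^{1+\epsilon}\le T\le(1-\epsilon)T_1^*$ | Constant | Orthogonal to the signal |
| $T_1^*\ll T\le N^{2-\epsilon}$ | Constant | Those of the demeaned panel |
| $T\gg N^2$ | As in the unrestricted procedure | As in the unrestricted procedure |

The damage comes from imposing the sign on all pairs before reducing the rank. To see this, let $\hat M=-\operatorname{offdiag}(S^{-1})$. Its best rank-$K$ approximation is within $2\sqrt{2K}\|\hat M-\tau\mathcal M_W\|$ of $\tau\mathcal M_W$ in Frobenius norm. Taking positive parts afterwards cannot increase that error, because $\mathcal M_W$ has nonnegative entries.

The results concern the likelihood in which $W$ is a parameter, rather than the likelihood integrated over $W$. Theorems 1 and 2 do not cover serial dependence, growing $K$, panels with $T\le N$, or networks with $d^2\le T$. They are asymptotic, and the equivalences in (3) are approached slowly.

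## 3 Application: A Two-Group Design

Take $K=2$, $B=I_2$, $\phi=1$ and $u_i=1/2$. Split the units into four classes of size $N/4$.

| Class | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Membership $\pi_{i1}$ | $1$ | $3/4$ | $1/4$ | $0$ |
| Propensity $\Theta_i$ | $1/4$ | $1$ | $1$ | $1/4$ |

Half the units are pure, and the mixed units are better connected. The population SCORE ratios are proportional to $(1,\frac12,-\frac12,-1)$ across the classes. In contrast, $y_1$ is asymptotically proportional to $(1,1,-1,-1)$, with $\bar\theta_1=1/4$.

Define the loss as $N^{-1}\|\tilde\Pi-\Pi\|_F^2$, minimized over the two labelings. The *quantile rule* takes the $1/8$ and $7/8$ empirical quantiles of the ratios as vertices.

**Theorem 3.** *In this design:*

1. *With the quantile rule, the loss of the unrestricted procedure is $o_p(1)$ if $T/N\to\infty$. The loss of Algorithm 1 is $o_p(1)$ if $T/N^2\to\infty$.*
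2. *Suppose $N^{1+\epsilon}\le T\le N^{2-\epsilon}$ and $\varrho_{N,T}\to\varrho\in[0,\infty]$. Let the vertex search return any two distinct points in the convex hull of the ratios. If $\varrho\le4$, assume also that their distance exceeds a positive constant with probability tending to one. Then, for some $c>0$, the loss of Algorithm 1 exceeds $c$ with probability tending to one.*

Part 2 allows the vertices to be chosen with knowledge of $\Pi$. When $\varrho=\infty$, the ratios concentrate at two points. The fitted network then suggests a hard partition, although half the units have mixed membership.

## 4 Conclusion

Fitting the 2PMM-PCN by maximum likelihood can make spectral membership estimation much harder. Under Assumption 2, the fit behaves like a thresholded covariance matrix with equalized rows. Thresholding delays informative eigenvectors until $T\asymp N^{4/3}/\log N$, and equalization removes the degree information that SCORE ratios require. The corresponding behavior in sparse networks and under serial dependence remains open.

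## Appendix A. Proofs

For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum. It bounds the operator norm of a symmetric matrix. Put $n=Nq$. Assumption 2 forces $\epsilon\le1/2$, and with (3) it gives, for large $N$,

$$
\sqrt{N/T}\le\eta,\quad \sqrt T/d\le\eta,\quad T^{-1/4}\le\eta,\quad \sqrt T\le n\prec\sqrt T,\quad T^{-1/4}\prec\nu\le\omega\prec\eta. \tag{7}
$$

Since $\|M_W\|\le1$, we have $\frac12I\preceq\Sigma\preceq(1+\phi)I$. Hence $\|S-\Sigma\|\le C\sqrt{N/T}$ on an overwhelming event (Wainwright 2019, Example 6.3).

Besides Bernstein's inequality and the Gaussian Poincaré and concentration inequalities, we use two results.

**(F)** (Tropp 2011). Let $Z_j$ be symmetric $N\times N$ martingale differences with $\|Z_j\|\le r$ and $\|\sum_j\mathbb E_{j-1}Z_j^2\|\le s^2$ almost surely. Then
$$
\mathbb P\Big(\Big\|\sum_jZ_j\Big\|\ge x\Big)\le2N\exp\{-x^2/(2s^2+2rx/3)\}.
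$$

**(W)** (Bai & Silverstein 2010, Theorem 2.9; Vu 2007). Let a symmetric matrix have zero diagonal and i.i.d. centered entries above it. Suppose these have variance $\{1+o(1)\}/N$ and are bounded by $N^{-c}$ for some $c>0$. Then its empirical spectral distribution converges in probability to the semicircle law on $[-2,2]$, and its norm is at most $2+o_p(1)$.

### Proof of Lemma 1

Bernstein's inequality gives $d/2\le d_{W,i}\le Cd$ for all $i$ on an overwhelming event. There $Q=D_W^{-1}W$ is stochastic with entries at most $2/d$, and the same is true of its positive powers. The entry and row-sum bounds follow from

$$
J=\sum_{k\ge1}\tau^kD_W^{1/2}Q^kD_W^{-1/2}.
$$

Lemma 3 of Wang & Xu (2026) gives $\|M_W-\mathcal M_W\|=O_p(\sqrt{\log N/d})$. The proof of that bound uses only the degree conditions in Assumption 1. Since $\tau<1$ is fixed, the resolvent identity yields $\|J-\mathcal J\|=o_p(1)$. ∎

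### Proof of Lemma 2

Condition on $W$ in the event of Lemma 1. Each column of $J$ then has Euclidean norm at most $Cd^{-1/2}$. Write $\xi_{ij}=\sqrt TS_{ij}$.

The normal density at $z+O(1/z)$ is at most $Czq$. Differentiating $\mathbb Ef(m+\varsigma g)$ twice in $m$ and once in $\varsigma$ therefore gives, for $|m|+|\varsigma-1|\le z^{-2}$,

$$
|\mathbb Ef(m+\varsigma g)-\psi(z)-qm|\le Czq\,(m^2+|\varsigma-1|). \tag{8}
$$

*Step 1: coupling.* Reveal the series one at a time, and let $\mathbb E_{j-1}$ denote expectation given the first $j-1$. Let $\mathbf Y_{(j)}$ be their $T\times(j-1)$ data matrix. Let $S_{(j)}$, $\Sigma_{(j)}$ and $J_{(j)}$ be the corresponding principal submatrices.

Series $j$ equals $\mathbf Y_{(j)}\beta_j+\sqrt{s_j}\,e_j$, where $e_j\sim\mathcal N(0,I_T)$ is independent of the earlier series and

$$
\beta_j=\Sigma_{(j)}^{-1}(J_{ij})_{i<j},\qquad \|\beta_j\|\le Cd^{-1/2},\qquad s_j=1+O(1/d).
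$$

Define $g_j=(g_{ij})_{i<j}=(TS_{(j)})^{-1/2}\mathbf Y_{(j)}'e_j$. This vector is standard normal given $W$ and the earlier series, so the $g_{ij}$ have the stated joint law. Moreover,

$$
\xi_j:=(\xi_{ij})_{i<j}=m_j+A_jg_j,\qquad m_j=\sqrt TS_{(j)}\beta_j,\qquad A_j=\sqrt{s_j}\,S_{(j)}^{1/2}.
$$

The quantity $m_{ij}-\sqrt TJ_{ij}$ is the $i$th entry of $\sqrt T(S_{(j)}-\Sigma_{(j)})\beta_j$. By Bernstein's inequality and the covariance bound above, there is an overwhelming event $\mathcal G_j$, determined by the earlier series, on which

$$
\|S_{(j)}-\Sigma_{(j)}\|\le C\eta,\qquad S_{ii}-1\prec T^{-1/2},\qquad m_{ij}-\sqrt TJ_{ij}\prec d^{-1/2}\qquad(i<j). \tag{9}
$$

The same diagonal bound holds for $S_{NN}$. On $\mathcal G_j$ we have $m_{ij}\prec\eta$ and $\|A_j-\Sigma_{(j)}^{1/2}\|\le C\eta$. Since $|\sqrt x-1|\le|x-1|$, every vector $w$ satisfies

$$
\|(A_j-I)w\|\le C\eta\|w\|+\|J_{(j)}w\|\le C\eta\|w\|+Cd^{-1/2}\|w\|_1. \tag{10}
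$$

Taking coordinate vectors in (10) shows that each entry of $(A_j-I)g_j$ has conditional standard deviation at most $C\eta$. Thus, for $\eta'=\eta(\log N)^C$ with a suitable $C$,

$$
|\xi_{ij}-g_{ij}|\le\eta',\qquad \#\{i:g_{ij}>z-\eta'\}\le2n \tag{11}
$$

on an overwhelming event. The count is bounded by Bernstein's inequality, because $\mathbb P(g>z-\eta')\sim q$. Restricted to $i<j$, the event (11) is also conditionally overwhelming on $\mathcal G_j$. This proves part 1.

*Step 2: row sums.* Given series $i$, the vector $(\xi_{ij})_{j\ne i}$ is Gaussian with means $\sqrt TS_{ii}J_{ij}/\Sigma_{ii}$. When $S_{ii}-1\prec T^{-1/2}$, its covariance has bounded norm and diagonal $1+O_\prec(T^{-1/2})$. By (8) and Lemma 1, the conditional mean of $V=\sum_{j\ne i}f(\xi_{ij})$ is

$$
\sqrt T\{1+O_\prec(q+T^{-1/2})\}.
$$

Let $V^*$ be the sum of the $\lceil2n\rceil$ largest terms of $V$. It is a $\sqrt{\lceil2n\rceil}$-Lipschitz function of the Gaussian vector, so it lies within $O_\prec(\sqrt n)$ of its conditional mean.

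By (11), $V=V^*$ on an overwhelming event. Since $\mathbb EV^2$ is polynomially bounded, the Cauchy–Schwarz and Markov inequalities show that the two conditional means differ by at most one on an overwhelming event. Dividing by $\sqrt T$ and using (7) proves part 2.

*Step 3: conditional means.* The conditional variance of $\xi_{ij}$ is $s_jS_{ii}$. On $\mathcal G_j$, (8), (9) and $T\ge d$ give

$$
T^{-1/2}\mathbb E_{j-1}f(\xi_{ij})=\frac1N+qJ_{ij}+O_\prec\!\left(\frac q{\sqrt T}\{d^{-1/2}+TJ_{ij}^2\}\right). \tag{12}
$$

The symmetric matrix of remainders has absolute row sums $O_\prec(d^{-1/2}+q\sqrt T/d)$. Since $d^{-1/2}\le\eta^{1/2}T^{-1/4}$, its norm is $O_\prec(\eta^{1/2}\omega)$.

*Step 4: fluctuations.* Apply $f$ entrywise and define

$$
X_j=\mathbf 1_{\mathcal G_j}\big[f(\xi_j)-f(g_j)-\mathbb E_{j-1}\{f(\xi_j)-f(g_j)\}\big],
$$

padded with zeros to length $N$. By (8), the entries of the conditional mean are $O_\prec(q\eta)$. Together with (11), this gives $\|X_j\|^2\prec\eta^2n$ on an overwhelming event.

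Fix a unit vector $w$. Let $w^\xi$ and $w^g$ retain its coordinates $i<j$ with $\xi_{ij}>z$ and $g_{ij}>z$, respectively. On $\mathcal G_j$, the Poincaré inequality in $g_j$ gives

$$
\mathbb E_{j-1}(w'X_j)^2\le2\mathbb E_{j-1}\|(A_j-I)w^\xi\|^2+2\mathbb E_{j-1}\|w^\xi-w^g\|^2.
$$

Both integrands are bounded, so the complement of (11) is negligible. On (11), $w^\xi$ has at most $2n$ nonzero entries. By (10), the first term is therefore at most $C(\eta^2+n/d)q\prec\eta q$. The second is at most $C\,\mathbb P(|g-z|\le\eta')\prec\eta q$.

We can thus choose $r=\eta n(\log N)^C$ so that $\|\mathbb E_{j-1}X_jX_j'\|\le r/N$ always, and $\|X_j\|^2\le r$ on an overwhelming event. Put $Z_j=X_jX_j'\mathbf 1\{\|X_j\|^2\le r\}$. Then

$$
\Big\|\sum_j\mathbb E_{j-1}Z_j\Big\|\le r,\qquad \Big\|\sum_j\mathbb E_{j-1}Z_j^2\Big\|\le r^2.
$$

Applying (F) to $Z_j-\mathbb E_{j-1}Z_j$ yields $\|\sum_jX_jX_j'\|\prec\eta n$. Hence $X=[X_1,\dots,X_N]$ satisfies $T^{-1/2}\|X+X'\|\prec\eta^{1/2}\omega$.

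Finally, on $\bigcap_j\mathcal G_j$ and for $i<j$,

$$
P^0_{ij}=T^{-1/2}\mathbb E_{j-1}f(\xi_{ij})+\nu\mathcal E_{ij}+T^{-1/2}X_{ij}.
$$

The omitted diagonal entries $1/N+qJ_{ii}$ are $O(\eta^{1/2}\omega)$. Part 3 follows from (12). ∎

### Proof of Lemma 3

Set $\delta=\omega\eta^{-1/4}$ and $\gamma=\eta^{2/3}$. By (7), $\delta\prec\eta^{3/4}$. Let $F$ have zero diagonal and entries $F_{ij}=\mathbf 1\{g_{ij}>z\}$. On an overwhelming event, $\max|g_{ij}|\le\log N$ and, for all $i\ne k$,

$$
\#\{j:g_{ij}>z-\gamma\}\le2n,\quad \#\{j:|g_{ij}-z|\le\gamma\}\prec\gamma n,\quad \#\{j:g_{ij}>\sqrt2z\}\prec qn, \tag{13}
$$

$$
\frac1T\sum_{j\ne i,k}f(g_{ij}\pm\gamma)f(g_{kj}\pm\gamma)=\frac{1+O_\prec(\gamma)}N,\qquad \|F-q\mathbf 1\mathbf 1'\|\prec\sqrt n. \tag{14}
$$

The counts follow from Bernstein's inequality, since $\mathbb P(g>\sqrt2z)\prec q^2$ and both $\gamma n$ and $qn$ exceed one.

The normalized sum in (14) has mean $(N-2)\psi(z\mp\gamma)^2/T=\{1+O_\prec(\gamma)\}/N$. After truncating the $g_{ij}$ at $\log N$, Bernstein's inequality bounds its fluctuation by $O_\prec(\sqrt{Nq^2}/T)=O_\prec(\eta/N)$. The norm bound follows from (F), applied to the individual entries.

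We work on this event and that of Lemma 2. The rest of the proof is deterministic.

*Step 1: candidate solutions.* Let $\mathcal K$ be the compact convex set of pairs $(b,R)$ in which $b\in[-\delta,\delta]^N$ and $R$ is symmetric, with zero diagonal and $|R_{ij}|\le\eta^{1/2}/N$.

For such a pair, put $a_i=\sqrt h\,e^{b_i}$. Define $P$ and $\mu\in(0,1)$ by the first and third equations in (4), and let

$$
x=a/\|a\|,\qquad P_\perp=P-\mu xx'.
$$

Then $x_i=\{1+O(\delta)\}/\sqrt N$ and $1-\mu\le\|a\|^{-2}\le q$. Also,

$$
P_{ij}=T^{-1/2}f(\xi_{ij}-\Delta_{ij}),\qquad \Delta_{ij}:=\sqrt T(a_ia_j+R_{ij}-h)\prec\delta. \tag{15}
$$

For large $N$, $|\xi_{ij}-g_{ij}|+|\Delta_{ij}|\le\gamma$. Consequently,

$$
f(g_{ij}-\gamma)\le\sqrt TP_{ij}\le f(g_{ij}+\gamma).
$$

By (13), $\|P-P^0\|_\infty\prec\delta$, so the row sums of $P$ are $1+O_\prec(\delta)$. Using (14), we obtain, uniformly on $\mathcal K$,

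$$
P_{ij}\prec T^{-1/2},\qquad (P^2)_{ii}\prec T^{-1/2},\qquad (P^2)_{ij}=\frac{1+O_\prec(\gamma)}N\quad(i\ne j). \tag{16}
$$

*Step 2: updating $R$.* Expand

$$
P_\perp^2=P^2-\mu Pxx'-\mu xx'P+\mu^2xx'.
$$

The leading terms $1/N$ cancel off the diagonal. The off-diagonal entries are thus $O_\prec(\gamma/N)$, and the diagonal entries are $O_\prec(T^{-1/2})$. It follows that

$$
\|P_\perp\|^2\le\|P_\perp^2\|_\infty\prec\gamma. \tag{17}
$$

Since $\|P_\perp\|_\infty\le3$, the identity $(I-P_\perp)^{-1}=(I+P_\perp)(I-P_\perp^2)^{-1}$ gives $\|(I-P_\perp)^{-1}\|_\infty\le C$.

Separating the diagonal of $P_\perp^2$ in the product $P_\perp^2P_\perp$ shows that every entry of $P_\perp^3$ is $O_\prec(1/T+\gamma/N)=O_\prec(\gamma/N)$. Therefore

$$
\Gamma:=P_\perp^2(I-P_\perp)^{-1}=P_\perp^2+P_\perp^3(I-P_\perp)^{-1}
$$

has off-diagonal entries $O_\prec(\gamma/N)$ and diagonal entries $O_\prec(T^{-1/2})$.

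Set $G=I+P+aa'+\Gamma$. For $\mathcal C_1$, let $c_i=G_{ii}/S_{ii}$. For $\mathcal C_0$, let $c_i=\operatorname{tr}G/\operatorname{tr}S$. In both cases $c_i-1\prec T^{-1/2}$. Define $R^*$ to have zero diagonal and

$$
R^*_{ij}=\Gamma_{ij}-(\sqrt{c_ic_j}-1)S_{ij}\qquad(i\ne j).
$$

Then $R^*_{ij}\prec\gamma/N+1/T$, so $|R^*_{ij}|\le\eta^{1/2}/N$ for large $N$.

*Step 3: updating $b$.* Fix $i$, and write $t_j=S_{ij}-R_{ij}$ and $p_j=e^{b_i+b_j}$. Then

$$
\frac{(Pa)_i}{a_i}=e^{-2b_i}\sum_{j\ne i}p_j(t_j-hp_j)_+ .
$$

For $p\ge3/4$, the derivative of $p\mapsto p(t_j-hp)_+$ is almost everywhere at most $(t_j-3h/2)_+$. By Lemma 2(2) and (13),

$$
\sum_{j\ne i}(t_j-h)_+=1+O_\prec(\omega)=1+o(\delta),\qquad \sum_{j\ne i}(t_j-3h/2)_+\prec\frac{qn}{\sqrt T}\prec q.
$$

If $b_i=\delta$, all $p_j$ lie in $[1,1+3\delta]$. Integrating the derivative bound gives

$$
(Pa)_i/a_i\le e^{-2\delta}\{1+o(\delta)\}<\mu,
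$$

because $1-\mu\le q=o(\delta)$. If $b_i=-\delta$, all $p_j$ lie in $[1-3\delta,1]$, and the same argument gives

$$
(Pa)_i/a_i\ge e^{2\delta}\{1-o(\delta)\}>\mu.
$$

Let $b_i^*$ be the projection of $b_i+(Pa)_i/a_i-\mu$ onto $[-\delta,\delta]$. The map $(b,R)\mapsto(b^*,R^*)$ is continuous from $\mathcal K$ to itself, so Brouwer's theorem gives a fixed point. The two boundary inequalities force $Pa=\mu a$ at that point.

*Step 4: optimality.* At the fixed point $P_\perp x=0$. By (17) and $\mu<1$, the matrix $I-P$ is positive definite, and

$$
(I-P)^{-1}=I+P+\frac{\mu^2}{1-\mu}xx'+\Gamma=G.
$$

Since $R=R^*$,

$$
P_{ij}=(\sqrt{c_ic_j}\,S_{ij}-a_ia_j-\Gamma_{ij})_+\qquad(i\ne j).
$$

Let $\Lambda^*=\operatorname{diag}(c)^{1/2}(I-P)\operatorname{diag}(c)^{1/2}$, which is feasible, and let $\Sigma^*$ be its inverse. The last display gives $\Sigma^*_{ij}\ge S_{ij}$ for $i\ne j$, with equality when $P_{ij}>0$. By the choice of $c$, the matrices $\Sigma^*$ and $S$ have the same diagonal for $\mathcal C_1$, and the same trace for $\mathcal C_0$.

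Thus $\operatorname{tr}\{(S-\Sigma^*)X\}\ge0$ for every feasible $X$, with equality at $X=\Lambda^*$. The objective is strictly convex and has gradient $S-\Sigma^*$ at $\Lambda^*$. Hence $\tilde\Lambda=\Lambda^*$. Irreducibility follows from (16). ∎

### Proof of Theorem 1

We use the fixed point just constructed. If $|g_{ij}-z|>\gamma$, then $g_{ij}$, $\xi_{ij}$ and $\xi_{ij}-\Delta_{ij}$ lie on the same side of $z$. By (15),

$$
\big|P_{ij}-P^0_{ij}+T^{-1/2}F_{ij}\Delta_{ij}\big|\le T^{-1/2}|\Delta_{ij}|\,\mathbf 1\{|g_{ij}-z|\le\gamma\}.
$$

By (13), the right side has row sums $O_\prec(\delta\gamma)$. Next,

$$
T^{-1/2}\Delta_{ij}=h(b_i+b_j)+O(h\delta^2)+R_{ij}.
$$

After multiplication by $F_{ij}$, the last two terms have absolute row sums $O_\prec(\delta^2+q\eta^{1/2})$. The first gives the matrix $h\{\operatorname{diag}(b)F+F\operatorname{diag}(b)\}$. By (14), replacing $F$ here by $q\mathbf 1\mathbf 1'$ costs $O_\prec(\delta T^{-1/4})$ in norm.

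Each of these errors is $O_\prec(\omega\eta^{5/12})$. Therefore

$$
\|P-P^0+hq(b\mathbf 1'+\mathbf 1b')\|=o(\omega),
$$

and $H\mathbf 1=0$ gives $\|H(P-P^0)H\|=o(\omega)$.

Now $P_\perp=(I-xx')P_\perp(I-xx')$, while $\|I-xx'-H\|$ and $\|Hx\|$ are $O(\delta)$. By (17),

$$
\|P_\perp-HPH\|\le C\delta\|P_\perp\|+\|Hx\|^2\prec\omega\eta^{1/12}.
$$

Lemmas 1 and 2(3) now give

$$
\|P_\perp-H(q\mathcal J+\nu\mathcal E)H\|=o_p(\omega).
$$

Since $\tilde M=\operatorname{diag}(c)^{1/2}P\operatorname{diag}(c)^{1/2}$, we have $\|\tilde M-P\|\prec T^{-1/2}$. The top eigenvalue $\mu$ of $P$ tends to one, and all its other eigenvalues tend to zero. The Weyl and Davis–Kahan inequalities give $\|\tilde\lambda_1\tilde x_1\tilde x_1'-\mu xx'\|\prec T^{-1/2}$. This proves (5) and $\tilde\lambda_1\to1$.

By the Perron–Frobenius theorem, $\tilde x_1>0$. Applying (16) to $\tilde M^2\tilde x_1=\tilde\lambda_1^2\tilde x_1$ gives, uniformly in $i$,

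$$
\{1+o(1)\}\,\tilde x_1(i)=\{1+o(1)\}\,N^{-1}\mathbf 1'\tilde x_1.
$$

As $\tilde x_1$ is a unit vector, $\sqrt N\tilde x_1(i)\to1$ uniformly.

Finally,

$$
\lambda_{\max}(\tilde\Lambda^{-1})\sim\frac1{1-\mu}\sim\|a\|^2\sim Nh,
$$

which is (6). The claims about $\tilde\phi$ and $\tilde W$ follow from (2). ∎

### Proof of Theorem 2

Truncate the $g_{ij}$ at $\log N$ and recenter the entries of $\mathcal E$. This changes $\mathcal E$ by $o_p(1)$ in norm and makes its entries $O_\prec(T^{-1/4})$. The conclusions of (W) therefore hold for $\mathcal E$. They also hold for $\mathcal E_0=H\mathcal EH$, which has no larger norm and differs from $\mathcal E$ by a matrix of rank at most two.

If $\varrho=\infty$, divide (5) by $q$ and apply the Weyl and Davis–Kahan inequalities. This proves part 1 in that case.

Suppose $\varrho<\infty$, and put $\vartheta_k=\varrho\bar\theta_k$. By (5),

$$
Z:=\frac{\tilde M-\tilde\lambda_1\tilde x_1\tilde x_1'}\nu=\mathcal E_0+\sum_{k\le K}\vartheta_ky_ky_k'+o_p(1) \tag{18}
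$$

in operator norm. By Theorem 1, $\max_{k\ge2}|\tilde x_k'\mathbf 1|/\sqrt N=o_p(1)$. We may therefore assume $w\perp\mathbf 1$.

*Step 1: the noise resolvent.* Let $m$ be the Stieltjes transform of the semicircle law, so that $m^2+\zeta m+1=0$. For deterministic unit vectors $u,v\perp\mathbf 1$ and nonreal $\zeta$, we claim that

$$
u'(\mathcal E_0-\zeta I)^{-1}v=m(\zeta)\,u'v+o_p(1). \tag{19}
$$

The expected resolvent commutes with every permutation matrix, so it acts as a scalar on $\mathbf 1^\perp$. Taking traces and using (W) shows that this scalar tends to $m(\zeta)$.

The left side of (19) is Lipschitz in $(g_{ij})_{i<j}$ with constant at most $\sqrt2/(\nu\sqrt T|\operatorname{Im}\zeta|^2)$, which tends to zero. The Poincaré inequality proves (19). Since $\|\mathcal E_0\|\le2+o_p(1)$, it extends by continuity to real $\zeta>2$.

*Step 2: eigenvalues.* Let $V=[\sqrt{\vartheta_1}y_1,\dots,\sqrt{\vartheta_K}y_K]$ and fix $s>2$. When $s>\|\mathcal E_0\|$, Sylvester's law of inertia equates the number of eigenvalues of $\mathcal E_0+VV'$ above $s$ with the number of eigenvalues of $V'(sI-\mathcal E_0)^{-1}V$ above one.

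By (19), the latter matrix converges to $-m(s)\operatorname{diag}(\vartheta_k)$. The inequality $-m(s)\vartheta_k>1$ holds exactly when $\vartheta_k>1$ and $s<\vartheta_k+1/\vartheta_k$. Hence

$$
\tilde\lambda_{k+1}/\nu\ \xrightarrow{p}\ \vartheta_k+1/\vartheta_k\qquad(k\le k_0).
$$

All other eigenvalues of $Z$ lie in $[-2-o_p(1),2+o_p(1)]$, where the lower bound uses $VV'\succeq0$. This proves the statement about magnitudes.

*Step 3: eigenvectors.* Passing to a subsequence, assume $y_k'w\to\alpha_k$ for each $k$. The Woodbury identity, (18) and (19) give, for nonreal $\zeta$,

$$
w'(Z-\zeta I)^{-1}w\ \xrightarrow{p}\ \Big(1-\sum_k\alpha_k^2\Big)m(\zeta)+\sum_k\alpha_k^2\frac{m(\zeta)}{1+\vartheta_km(\zeta)}.
$$

By Stieltjes inversion, $m/(1+\vartheta m)$ is the transform of a probability measure with density

$$
\frac{\sqrt{4-s^2}}{2\pi(1+\vartheta^2-\vartheta s)}\qquad(|s|<2).
$$

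If $\vartheta>1$, this measure also has an atom of mass $1-\vartheta^{-2}$ at $\vartheta+1/\vartheta$. It has no other atoms.

The spectral measure of $Z$ at $w$ places mass $(\tilde x_k'w)^2$ at $\tilde\lambda_k/\nu$ for each $k\ge2$. It converges weakly in probability to the corresponding mixture. By Step 2, exactly one eigenvalue approaches each atom location, so

$$
(\tilde x_{k+1}'w)^2\ \xrightarrow{p}\ \alpha_k^2(1-\vartheta_k^{-2})\qquad(k\le k_0).
$$

Applying this to $y_k$ and to the component of $w$ orthogonal to $y_k$ gives the signed statement in part 1.

The limit has no atoms in a neighborhood of $[-2,2]$. Covering that neighborhood by finitely many short closed intervals shows that the largest remaining mass tends to zero. This proves part 2. ∎

### Proof of Proposition 1

The minimizer exists because $S$ is positive definite. Put $E=\Lambda-\tilde\Lambda$. Since $\Lambda$ is feasible, optimality gives $\operatorname{tr}\{(S-\tilde\Lambda^{-1})E\}\ge0$. Using $\tilde\Lambda^{-1}-\Sigma=\tilde\Lambda^{-1}E\Sigma$ and $\|\Lambda\|\le2$, we obtain

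$$
\frac{\|E\|_F^2}{2(2+\|E\|_F)}\le\operatorname{tr}(\tilde\Lambda^{-1}E\Sigma E)\le\operatorname{tr}\{(S-\Sigma)E\}\le\|S-\Sigma\|_F\|E\|_F.
$$

The result follows from $\mathbb E\|S-\Sigma\|_F^2\le CN^2/T\to0$. ∎

### Proof of Theorem 3

*Population calculations.* Put $s_i=\pi_{i1}-\pi_{i2}$. Then

$$
(\Omega_W)_{ij}=\tfrac18\Theta_i\Theta_j(1+s_is_j),\qquad \sum_j\Theta_j=\tfrac58N,\qquad \sum_j\Theta_js_j=0.
$$

Thus $d\asymp N$, Assumption 1 holds, and

$$
(\mathcal M_W)_{ij}=\frac8{5N}\sqrt{\Theta_i\Theta_j}\,(1+s_is_j)+O(N^{-2}).
$$

Up to $O(1/N)$, the nonzero eigenvalues are $1$ and $2/5$. Their eigenvectors have class values proportional to $(1,2,2,1)$ and $(1,1,-1,-1)$.

Since $\tau=1/2$, the corresponding eigenvalues of $\mathcal J$ tend to $1$ and $1/4$. Centering leaves the second eigenvector unchanged. It keeps the first orthogonal to the second and reduces its squared norm to $1/10$. Hence $\bar\theta_1=1/4$, $\bar\theta_2=1/10$, and $y_1$ has class values $(1,1,-1,-1)/\sqrt N$ up to $o(1)$ in norm.

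*Part 1.* In both cases the input matrix is within $o_p(1)$ of $\tau\mathcal M_W$ in operator norm. This follows from $\|M_W-\mathcal M_W\|=o_p(1)$, together with $\|S^{-1}-\Lambda\|=O_p(\sqrt{N/T})$ or Proposition 1.

The two selected eigenpairs are therefore consistent. Up to a common sign, all but $o_p(N)$ ratios are within $o_p(1)$ of $\sqrt{5/2}\,s_i$. The two quantiles converge to $\pm\sqrt{5/2}$, so the two scale factors in Step 5 have the same limit.

After relabeling, the first estimated weight converges to $(1+s_i)/2=\pi_{i1}$ for all but $o_p(N)$ units. Memberships are bounded, so the loss tends to zero.

*Part 2.* Assumption 2 holds with $\epsilon/2$ in place of $\epsilon$. Put $\alpha=\sqrt{1-16/\varrho^2}$ if $\varrho>4$, and $\alpha=0$ otherwise.

By Theorem 1, the untruncated ratios equal $\{1+o_p(1)\}\sqrt N$ times the entries of the selected eigenvector. Their mean square is $1+o_p(1)$, so truncation changes their class averages by $O_p(1/\log N)$. Applying Theorem 2 to the normalized class indicators shows that, up to a common sign, these averages satisfy

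$$
(\bar r_1,\bar r_2,\bar r_3,\bar r_4)=\alpha(1,1,-1,-1)+o_p(1). \tag{20}
$$

The selected non-leading eigenvalue is $O_p(\omega)$, and $|\tilde v_k|\le\sqrt2\log N$. Both scale factors in Step 5 thus tend to one. Uniformly in $i$,

$$
\tilde\pi_{i1}=\min\{1,(\tilde w_{i1})_+\}+o_p(1),\qquad \tilde r_i=\tilde v_2+(\tilde v_1-\tilde v_2)\tilde w_{i1}.
$$

Suppose the loss is at most a small constant $c$, relabeling the vertices if necessary. All but $CcN$ units then satisfy

$$
\big|\min\{1,(\tilde w_{i1})_+\}-\pi_{i1}\big|\le1/16.
$$

By the Cauchy–Schwarz inequality, deleting the exceptions changes each class average of the ratios by at most $C\sqrt c$. Among the remaining units, $\tilde w_{i1}\ge15/16$ in class 1 and $\tilde w_{i1}\le13/16$ in class 2. In classes 2 and 3, $\tilde w_{i1}\in[0,1]$. Consequently,

$$
\tfrac18|\tilde v_1-\tilde v_2|\le|\bar r_1-\bar r_2|+C\sqrt c,\qquad |\bar r_2-\bar r_3|\le|\tilde v_1-\tilde v_2|+C\sqrt c.
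$$

With (20), these inequalities imply

$$
|\tilde v_1-\tilde v_2|+\alpha\le C\sqrt c+o_p(1).
$$

If $\varrho>4$, then $\alpha>0$. Otherwise the vertices are separated by assumption. In either case, for sufficiently small $c$, the last inequality fails with probability tending to one. ∎
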